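\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algpseudocode}
\usepackage[section]{algorithm}
\renewcommand{\b}{{\bm b}}
\renewcommand{\c}{{\bm c}}
\renewcommand{\d}{{\bm d}}
\renewcommand{\r}{{\bm r}}
\renewcommand{\u}{{\bm u}}
\newcommand{\e}{{\bm e}}
\newcommand{\g}{{\bm g}}
\newcommand{\n}{{\bm n}}
\newcommand{\p}{{\bm p}}
\newcommand{\q}{{\bm q}}
\newcommand{\s}{{\bm s}}
\newcommand{\w}{{\bm w}}
\newcommand{\x}{{\bm x}}
\newcommand{\y}{{\bm y}}
\newcommand{\z}{{\bm z}}
\newcommand{\bz}{{\bm 0}}
\newcommand{\bl}{{\bm\ell}}
\newcommand{\bd}{{\bm\delta}}
\newcommand{\bp}{{\bm\psi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\eps}{\epsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

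\title{Convergence Without Averaging in a Primal-Dual Frank-Wolfe Algorithm for Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm FWLP-P of Hough and Vavasis solves a linear program by averaging the solutions of perturbed Frank-Wolfe subproblems. We ask whether these subproblem solutions converge by themselves. We prove that they converge at rate $\bigO(1/\sqrt k)$ to the saddle point of least norm, with no assumption on degeneracy or on the scaling of the data. It follows that the iterates converge to that point and that the known residual bound is attained on every LP whose least-norm solution is nonzero and strictly inside the artificial bounds. The bounds can also be dropped. The resulting method has no parameters and produces, in the limit, either the least-norm optimal pair or a Farkas certificate. The perturbation may decay like $k^{-\alpha}$ for any $\alpha\in[1/2,2/3)$. In contrast, convergence can fail for every $\alpha\in(5/6,1)$, and for $\alpha=1/2$ when the two updates are made simultaneously.
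\end{abstract}

\section{Introduction}
Many first-order methods for linear programming generate points that circle around the solution set, and it is their average that converges. This paper concerns a method that appears to be of this kind. Consider the linear program and its dual
\begin{equation}\label{eq:lp}
\min\{\c^T\x: A\x=\b,\ \x\ge\bz\},\qquad \max\{\b^T\y:A^T\y\le\c\},
\end{equation}
where $A\in\R^{m\times n}$, and the saddle-point problem
\begin{equation}\label{eq:saddle}
\min_{\x\in\X}\max_{\y\in\Y}\ \c^T\x+\y^T(\b-A\x).
\end{equation}
Hough and Vavasis \cite{HV} take $\X=\Delta:=\{\x\ge\bz:\|\x\|_1\le\xi\}$ and $\Y=\Gamma:=[-\eta,\eta]^m$. Iteration $k$ of their algorithm FWLP-P moves $\x_k$ and then $\y_k$ a fraction $1/(k+1)$ of the way to points $\r_{k+1}$ and $\s_{k+1}$, which we call the \emph{targets}. Each target solves a Frank-Wolfe subproblem with a quadratic perturbation of weight $1/\sqrt k$. They bound the infeasibility and the duality gap of $(\x_k,\y_k)$ by $\bigO(1/\sqrt k)$. They leave open whether the iterates converge, how to detect infeasibility, and how to tell whether $\xi$ and $\eta$ are large enough.

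We ask a different question: \emph{do the targets converge?} There are reasons to expect that they do not. Unperturbed targets jump between extreme points, and the perturbation tends to zero. Also, the targets are the plays of two players who alternately use dual averaging \cite{Nesterov}, and such dynamics are known for cycling \cite{MPP,BGP}.

We show that the targets converge for arbitrary polyhedra $\X,\Y$ whenever a saddle point exists. Their distance from the least-norm saddle point is $\bigO(1/\sqrt k)$. This leads to answers, for FWLP-P, to the three questions above. Taking simplices for $\X$ and $\Y$ shows that alternating Euclidean dual averaging with step-size $\gamma/\sqrt k$ converges in the last iterate in every zero-sum matrix game, for every $\gamma>0$.

The closest analysis is that of Wibisono, Tao and Piliouras \cite{WTP}, who build on \cite{BGP}. They show that alternating mirror descent conserves a modified energy up to the error of a trapezoid rule, and they bound this error by a third derivative. We borrow their identity. Here the third derivative does not exist, and on a degenerate LP the active set may keep changing forever. Our main new tool, Lemma~\ref{lem:trap}, shows that the accumulated error is nevertheless of third order. Recent results on alternating methods \cite{NIKD,NK} give faster rates for \emph{averages}, and \cite{NIKD} shows that the last iterate can fail to converge for every constant step-size.

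Last-iterate convergence is usually obtained by adding optimism \cite{WLZL} or an anchor \cite{RYY,Surina,CZ}. A decreasing step-size in dual averaging acts as a weak anchor, and the least-norm limit is what Tikhonov regularization would suggest \cite{Mang}. However, the $\bigO(1/\sqrt k)$ residual bounds of \cite{Surina,CZ} use an anchor strong enough to overcome the expansion caused by an explicit step. The anchor implicit in FWLP-P need not be that strong, as Theorem~\ref{thm:simul} shows. We know of no earlier last-iterate theorem for constrained dual averaging with an unrestricted constant $\gamma$. We do not claim an advantage in speed over linearly convergent methods such as that of \cite{WLZL}, and our constants depend on the instance and the starting point.

Section~\ref{sec:alg} sets up the algorithm, and Section~\ref{sec:conv} proves convergence of the targets. Section~\ref{sec:lp} gives the consequences for solvable and infeasible LPs. Section~\ref{sec:neg} shows that both the order of the updates and a restriction on the perturbation are needed.

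\section{FWLP-P and its targets}\label{sec:alg}
Let $\X\subseteq\R^n$ and $\Y\subseteq\R^m$ be nonempty polyhedra, possibly unbounded, and let $\Z=\X\times\Y$. We allow the perturbation to have weight $k^{-\alpha}$, where $0<\alpha<1$. FWLP-P is the case $\alpha=1/2$, $\Z=\Delta\times\Gamma$ of Algorithm~\ref{alg}. A constant factor in the weight can be absorbed into $(A,\b,\c)$.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\Require $(\x_1,\y_1)\in\Z$ and data $A,\b,\c$.
\For{$k=1,2,\ldots$}
\State $\r_{k+1}:=\proj_\X(k^\alpha(A^T\y_k-\c))$, \quad $\x_{k+1}:=(k\x_k+\r_{k+1})/(k+1)$.
\State $\s_{k+1}:=\proj_\Y(k^\alpha(\b-A\x_{k+1}))$, \quad $\y_{k+1}:=(k\y_k+\s_{k+1})/(k+1)$.
\EndFor
\end{algorithmic}
\caption{FWLP-P \cite{HV} with exponent $\alpha$.}
\label{alg}
\end{algorithm}

A \emph{run} is any sequence $\z_k=(\x_k,\y_k)$ that obeys lines 2 and 3 from some initial index on. We do not require a run to start in $\Z$. All indices below exceed the initial one. Put
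\[
\beta=1-\alpha,\qquad G(\z)=(A^T\y-\c,\ \b-A\x),\qquad J=\begin{pmatrix}0&A^T\\-A&0\end{pmatrix}.
\]
Then $G(\z)=G(\bz)+J\z$ and $J^T=-J$. A point $\z\in\Z$ is a saddle point of \eqref{eq:saddle} exactly when $G(\z)$ lies in the normal cone $N_\Z(\z)$. We write $K^\circ$ for the polar of a cone $K$.

We collect the targets and the points being projected as
\[
\w_k=(\r_{k+1},\s_k)=\proj_\Z(\u_k),\qquad \u_k=kH_{k-1}G(\z_k),
\]
where
\[
H_k=\mathrm{diag}\left((k+1)^{-\beta}I_n,\ \frac{k^\alpha}{k+1}I_m\right)=k^{-\beta}I+\bigO(k^{-1-\beta}).
\]
Since $(k+1)G(\z_{k+1})=kG(\z_k)+G(\r_{k+1},\s_{k+1})$, we have
\begin{equation}\label{eq:d}
\d_k:=\u_{k+1}-\u_k=H_kG(\r_{k+1},\s_{k+1})-\Lambda_k\u_k,
\end{equation}
where $\Lambda_k=I-H_kH_{k-1}^{-1}=(\beta/k)I+\bigO(k^{-2})$. Thus $\u_k$ takes a gradient step of size $k^{-\beta}$ and is damped at rate $\beta/k$. For $\alpha=1/2$, errors of second order in the step-size are comparable to the damping. The analysis must therefore remove them.

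\section{Convergence analysis of the targets}\label{sec:conv}
In this section and the next we assume $1/2\le\alpha<2/3$. Hence
\[
1/3<\beta\le1/2,\qquad \kappa:=3\beta-1\in(0,\beta].
\]

\subsection{Bounding the trapezoid error}
The function $f(\u)=\max_{\z\in\Z}\{\u^T\z-\frac12\|\z\|^2\}$ has gradient $\proj_\Z$. Define
\[
T(\u,\u')=f(\u')-f(\u)-\tfrac12(\proj_\Z(\u)+\proj_\Z(\u'))^T(\u'-\u).
\]
When the active set changes between $\u$ and $\u'$, this error can be of order $\|\u'-\u\|^2$. The next lemma bounds it by an expression that can be summed by parts.

\begin{lemma}\label{lem:trap}
There is a bounded map $\g:\R^{n+m}\to\R^{n+m}$ such that for all $\u,\d$,
\[
|T(\u,\u+\d)|\le\|\d\|\,\d^T(\g(\u+\d)-\g(\u)).
\]
\end{lemma}
\begin{proof}
Projection onto a polyhedron is continuous and piecewise affine. Choose finitely many distinct hyperplanes $\bm a_i^T\u=t_i$ such that $\proj_\Z$ is affine on each cell of their arrangement. Set $\phi(\u)=M\sum_i|\bm a_i^T\u-t_i|$.

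We claim that for large $M$, the function $\phi+\bm v^T\proj_\Z$ is convex for every unit vector $\bm v$. By continuity, the gradient of $\bm v^T\proj_\Z$ jumps across a facet in the $i$th hyperplane by a multiple of $\bm a_i$. These multiples are bounded uniformly in $\bm v$. For large $M$, the slope of the sum is therefore nondecreasing on each line that crosses the hyperplanes one at a time. Such lines are dense, which proves the claim.

Let $\g(\u)$ be any subgradient of $\phi$ at $\u$. Put $\chi(t)=\d^T\proj_\Z(\u+t\d)$ and $\varphi(t)=\phi(\u+t\d)$. The claim gives $|\chi''|\le\|\d\|\varphi''$ as measures. Hence
\[
|T(\u,\u+\d)|=\frac12\left|\int_{(0,1)}t(1-t)\,\chi''(dt)\right|\le\|\d\|\,(\varphi'(1-)-\varphi'(0+)).
\]
Finally, $\varphi'(1-)\le\d^T\g(\u+\d)$ and $\varphi'(0+)\ge\d^T\g(\u)$.
\end{proof}

\subsection{Deriving and summing the recursion}
Fix a reference point $\hat\z\in\Z$ and write $\e_k=(\p_k,\q_k)=\w_k-\hat\z$. Our potential function is the Fenchel coupling \cite{MS},
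\begin{equation}\label{eq:E}
E_k=f(\u_k)-\hat\z^T\u_k+\tfrac12\|\hat\z\|^2=\tfrac12\|\e_k\|^2+(\u_k-\w_k)^T\e_k.
\end{equation}
The last term is nonnegative, and it vanishes if $\Z-\hat\z$ is a cone. With $S_k=E_k+\frac12\|\e_k\|^2$, we also have
\begin{equation}\label{eq:ue}
\u_k^T\e_k=S_k+\hat\z^T\e_k.
\end{equation}
These facts hold separately in the primal and dual blocks.

A bar denotes the mean of consecutive terms, as in $\bar\e_k=(\e_k+\e_{k+1})/2$. The averaging steps of the algorithm give
\begin{equation}\label{eq:psi}
\bar\e_k=\bp_{k+1}-\bp_k,\qquad\mbox{where }\ \bp_k=k(\z_k-\hat\z)+\tfrac12(\p_k,-\q_k).
\end{equation}
The following estimate will be used three times, with different weights.

\begin{lemma}\label{lem:sum}
Let $\theta\in\R$ and $\sigma\le\beta$ satisfy $\tau:=\theta-2\sigma\ne\kappa$. Assume that $\sigma\le0$ or $G(\hat\z)=\bz$. Put
\[
\mu_N=\max\Big\{1,\ \max_{k\le N}k^\sigma\sqrt{E_k}\Big\},\qquad D_k=\beta S_k-\theta E_k.
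\]
There is a constant $C$ such that for all $k_0<N$,
\begin{multline}\label{eq:sum}
(N-\tfrac12)^\theta E_N\le(k_0-\tfrac12)^\theta E_{k_0}+C\mu_N^2(k_0^{\tau-\kappa}+N^{\tau-\kappa})\\
+\sum_{k=k_0}^{N-1}k^\theta\left(G(\hat\z)^TH_k\bar\e_k-\frac\beta k\hat\z^T\bar\e_k-\frac{\bar D_k}{k}\right).
\end{multline}
\end{lemma}
\begin{proof}
All implied constants are independent of $k_0$ and $N$. Let $\rho_k=\mu_Nk^{-\sigma}$. By \eqref{eq:E}, \eqref{eq:psi} and the assumption on $G(\hat\z)$,
\begin{equation}\label{eq:apriori}
\|\e_k\|+\|\z_k-\hat\z\|+\|G(\hat\z)\|+\|G(\z_k)\|=\bigO(\rho_k)\qquad(k\le N).
\end{equation}
For $k<N$, equation \eqref{eq:d} therefore reads
\[
\d_k=k^{-\beta}\big(G(\r_{k+1},\s_{k+1})-\beta G(\z_k)\big)+\bigO(k^{-1-\beta}\rho_k).
\]
Projections are nonexpansive, so $\|\r_{k+2}-\r_{k+1}\|\le\|\d_k\|$ and $\|\s_{k+2}-\s_{k+1}\|\le\|\d_{k+1}\|$. Also, $\|\z_{k+1}-\z_k\|=\bigO(\rho_k/k)$. It follows that
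\begin{equation}\label{eq:dd}
\|\d_k\|=\bigO(k^{-\beta}\rho_k),\qquad\|\d_{k+1}-\d_k\|=\bigO(k^{-2\beta}\rho_k),
\end{equation}
for $k<N$ and $k<N-1$ respectively.

Write $T_k=T(\u_k,\u_{k+1})$, so that $E_{k+1}-E_k=\bar\e_k^T\d_k+T_k$. We substitute the two terms of \eqref{eq:d}. In the first,
\[
G(\r_{k+1},\s_{k+1})=G(\hat\z)+(A^T\q_{k+1},-A\p_k).
\]
With $B_k=\q_k^TA\p_k$, the alternating order gives the identity
\[
\bar\e_k^T(A^T\q_{k+1},-A\p_k)=\tfrac12(B_{k+1}-B_k).
\]
For the second term, apply \eqref{eq:ue} in each block:
\begin{align*}
\bar\e_k^T\Lambda_k\u_k&=\tfrac12\big(\e_k^T\Lambda_k\u_k+\e_{k+1}^T\Lambda_k\u_{k+1}-\e_{k+1}^T\Lambda_k\d_k\big)\\
&=\frac\beta k(\bar S_k+\hat\z^T\bar\e_k)+\bigO\big(k^{-2}(\rho_k^2+\rho_k)+k^{-1-\beta}\rho_k^2\big).
\end{align*}
The remainder is $\bigO(k^{-1-\beta}\rho_k^2)$, because $\rho_k\ge k^{-\beta}\ge k^{\beta-1}$. Using $(k\pm\frac12)^\theta=k^\theta(1\pm\frac{\theta}{2k}+\bigO(k^{-2}))$, we arrive at the recursion
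\begin{multline*}
(k+\tfrac12)^\theta E_{k+1}-(k-\tfrac12)^\theta E_k
=k^\theta\left(G(\hat\z)^TH_k\bar\e_k-\frac\beta k\hat\z^T\bar\e_k-\frac{\bar D_k}k\right)\\
+\tfrac12k^{\theta-\beta}(B_{k+1}-B_k)+k^\theta T_k+\bigO(\mu_N^2k^{\tau-1-\beta}).
\end{multline*}

It remains to sum the second line over $k_0\le k<N$. Since $B_k=\bigO(\rho_k^2)$, summation by parts turns its first term into boundary terms $\bigO(\mu_N^2k^{\tau-\beta})$ at $k=k_0,N$ and summands $\bigO(\mu_N^2k^{\tau-1-\beta})$.

For the trapezoid errors, let $\bm v_k=k^\theta\|\d_k\|\d_k$. Lemma~\ref{lem:trap} and summation by parts give
\begin{align*}
\sum_{k=k_0}^{N-1}k^\theta|T_k|&\le\sum_{k=k_0}^{N-1}\bm v_k^T(\g(\u_{k+1})-\g(\u_k))\\
&\le\sup\|\g\|\cdot\Big(\|\bm v_{k_0}\|+\|\bm v_{N-1}\|+\sum_{k=k_0}^{N-2}\|\bm v_{k+1}-\bm v_k\|\Big).
\end{align*}
By \eqref{eq:dd}, $\|\bm v_k\|=\bigO(\mu_N^2k^{\tau-2\beta})$ and $\|\bm v_{k+1}-\bm v_k\|=\bigO(\mu_N^2k^{\tau-3\beta})$. Recall that $3\beta=1+\kappa$ and $\kappa\le\beta$. Thus every boundary term is $\bigO(\mu_N^2k^{\tau-\kappa})$ and every summand is $\bigO(\mu_N^2k^{\tau-\kappa-1})$. This yields \eqref{eq:sum}.
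\end{proof}

\subsection{Proving convergence to the least-norm saddle point}
Suppose that \eqref{eq:saddle} has a saddle point. The saddle points form a closed convex set. Let $\z^*=(\x^*,\y^*)$ be its element of least Euclidean norm, and let $G^*=G(\z^*)$. Let $\TT$ be the tangent cone of $\Z$ at $\z^*$, and define
\[
K=\{\e\in\TT:\e^TG^*=0\}.
\]
We need a multiplier that expresses the minimality of $\|\z^*\|$.

\begin{lemma}\label{lem:mult}
There are $\bl\in K$ and $\lambda\ge0$ such that $\bl^T\z^*=0$ and
\begin{equation}\label{eq:mult}
-\e^T\z^*\le\bl^TJ\e-\lambda\,\e^TG^*\qquad\mbox{for all }\e\in\TT.
\end{equation}
\end{lemma}
\begin{proof}
All the cones here are polyhedral. Since $G^*\in\TT^\circ$, we have $K^\circ=\TT^\circ-\R_+G^*$. Suppose that $\e\in K$ and $J\e\in K^\circ$. For small $\eps>0$, the point $\z^*+\eps\e$ lies in $\Z$. Moreover, $G(\z^*+\eps\e)=G^*+\eps J\e$ lies in $\TT^\circ$ and is orthogonal to $\e$. Hence $\z^*+\eps\e$ is a saddle point, and minimality gives $\e^T\z^*\ge0$.

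Thus $-\z^*$ belongs to the polar of $K\cap(J^TK)^\circ$, which is $K^\circ-JK$. In other words, the polyhedron
\[
F=\{\bl\in K:J\bl-\z^*\in K^\circ\}
\]
is nonempty. Because $J^T=-J$, the LP dual of $\min_F\bl^T\z^*$ is $\max_F(-\bl^T\z^*)$. Both are feasible, so their common value is zero. Take an optimal $\bl$ and write $J\bl-\z^*=\n-\lambda G^*$ with $\n\in\TT^\circ$ and $\lambda\ge0$. Multiplying by $\e\in\TT$ gives \eqref{eq:mult}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $1/2\le\alpha<2/3$, and suppose that \eqref{eq:saddle} has a saddle point. Then every run satisfies
\[
\|(\r_k,\s_k)-\z^*\|+\|(\x_k,\y_k)-\z^*\|=\bigO(k^{\alpha-1}).
\]
In particular, the targets and the iterates of FWLP-P converge to $\z^*$ at rate $\bigO(1/\sqrt k)$ for all $A,\b,\c$ and all finite $\xi,\eta>0$.
\end{theorem}
\begin{proof}
The iterates are averages of the targets, so it suffices to treat the targets. Take $\hat\z=\z^*$. We begin with estimates used in both Step 1 and Step 3 below. Constants written $C$ do not depend on $k_0$ or $N$, while $C(k_0)$ may depend on $k_0$.

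Each block of $G^*$ has a nonpositive inner product with the corresponding block of $\bar\e_k$. For large $k$, the diagonal entries of $H_k$ exceed $\lambda\beta/k$. Hence \eqref{eq:mult} and \eqref{eq:psi} give
\[
(G^*)^TH_k\bar\e_k-\frac\beta k(\z^*)^T\bar\e_k\le\frac\beta k(\Psi_{k+1}-\Psi_k),\qquad\Psi_k:=\bl^TJ\bp_k.
\]
Suppose that $\theta\le1$, that $D_k\ge0$ for all $k$, and that $k_0$ is large. Summing by parts, we find that the sum in \eqref{eq:sum} is at most
\begin{equation}\label{eq:abel}
C(k_0)+\beta(N-1)^{\theta-1}\Psi_N+\beta\sum_{k_0<k<N}\big((k-1)^{\theta-1}-k^{\theta-1}\big)\Psi_k.
\end{equation}
The coefficients are nonnegative, so we need only an upper bound on $\Psi_k$.

Since $\bl^TG^*=0$, we have $\bl^TJ(\z_k-\z^*)=\bl^TG(\z_k)$. Also, $kG(\z_k)=k^\beta\u_k+\bigO(\|G(\z_k)\|)$. If $\sigma\ge0$, then \eqref{eq:apriori} gives $\Psi_k\le k^\beta\bl^T\u_k+C\mu_N$. Now let $\eps>0$ satisfy $\z^*+\eps\bl\in\Z$. Inserting this point in the definition of $f$ and using $\bl^T\z^*=0$ gives $E_k\ge\eps\bl^T\u_k-\frac12\eps^2\|\bl\|^2$. Therefore
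\begin{equation}\label{eq:Psi}
\Psi_k\le k^\beta\big(E_k/\eps+\eps\|\bl\|^2/2\big)+C\mu_N\qquad(k\le N).
\end{equation}

\emph{Step 1: convergence.} Apply Lemma~\ref{lem:sum} with $\sigma=0$ and $\theta=\kappa/2$. Then $D_k\ge0$ and $\theta+\beta<1$. For a fixed small $\eps$, \eqref{eq:Psi} gives $\Psi_k\le C\mu_N^2k^\beta$. By \eqref{eq:abel},
\[
N^\theta E_N\le C(k_0)+C\mu_N^2\big(k_0^{-\kappa/2}+k_0^{\theta+\beta-1}\big).
\]
Fix $k_0$ so large that the coefficient of $\mu_N^2$ is at most $1/2$. Since $\mu_N^2$ is the running maximum of $1$ and the $E_k$, it is bounded. Thus $E_N=\bigO(N^{-\theta})$. Consequently $\w_k\to\z^*$ and $\z_k\to\z^*$.

\emph{Step 2: reduction to a cone.} We use the exposed-face argument of Burke and Mor\'e \cite{BM}. The vector $k^{-\alpha}(\u_k-\w_k)$ lies in $N_\Z(\w_k)$ and tends to $G^*$. A polyhedron has finitely many normal cones, and each is closed. So $G^*\in N_\Z(\w_k)$ for large $k$. Since also $G^*\in N_\Z(\z^*)$, this implies $\e_k\in K$.

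The sets $\Z\cap(\z^*+K)$ and $\z^*+K$ agree near $\z^*$. Hence $\w_k=\proj_{\z^*+K}(\u_k)$ for large $k$. The cone $K$ is a product of a primal and a dual cone, each orthogonal to its block of $G^*$. Subtracting $kH_{k-1}G^*$ from $\u_k$ therefore leaves this projection unchanged. So a tail of our run is a run on $\z^*+K$ with data $(A,A\x^*,A^T\y^*)$. For this problem $G(\z^*)=\bz$, and the conclusion of Lemma~\ref{lem:mult} holds with the same $\bl$.

\emph{Step 3: the rate.} We now work with the reduced problem, in which $E_k=\frac12\|\e_k\|^2$. Apply Lemma~\ref{lem:sum} with $\sigma=\beta$ and $\theta=2\beta\le1$. Then $\tau=0$ and $D_k=0$. Every $\eps>0$ is now allowed in \eqref{eq:Psi}, and $\eps=\mu_Nk^{-\beta}$ gives $\Psi_k\le C\mu_N$. By \eqref{eq:abel},
\[
N^{2\beta}E_N\le C(k_0)+C\mu_N+Ck_0^{-\kappa}\mu_N^2.
\]
Fix $k_0$ with $Ck_0^{-\kappa}\le1/2$. Since $\mu_N^2$ is the running maximum of $1$ and the $k^{2\beta}E_k$, it is bounded. Thus $\|\e_k\|=\bigO(k^{-\beta})$.
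\end{proof}

\section{Relating the targets to the linear program}\label{sec:lp}
We return to Algorithm~\ref{alg} on $\Delta\times\Gamma$, now allowing $\xi,\eta\in(0,\infty]$.

\subsection{Solvable programs}
Suppose that some optimal pair $(\x^\circ,\y^\circ)$ of \eqref{eq:lp} satisfies $\|\x^\circ\|_1<\xi$ and $\|\y^\circ\|_\infty<\eta$, as it does under the assumptions of \cite{HV}. If $(\x,\y)$ is a saddle point, then so are $(\x,\y^\circ)$ and $(\x^\circ,\y)$. This forces $A\x=\b$, $A^T\y\le\c$ and equal objective values. The saddle points are therefore the optimal pairs in $\Delta\times\Gamma$, and Theorem~\ref{thm:main} identifies the one that the algorithm selects. The leading term of each error can also be found.

\begin{theorem}\label{thm:exact}
Let $1/2\le\alpha<2/3$. Suppose that \eqref{eq:lp} has finite optimal value $p^*$ and that its least-norm optimal pair satisfies $\|\x^*\|_1<\xi$ and $\|\y^*\|_\infty<\eta$. Then, each up to an error $\bigO(1/k)$,
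\begin{align*}
\b-A\x_k&=k^{-\alpha}\y^*,&\c^T\x_k&=p^*-k^{-\alpha}\|\y^*\|^2,\\
(A^T\y_k-\c)_+&=k^{-\alpha}\x^*,&\b^T\y_k&=p^*+k^{-\alpha}\|\x^*\|^2.
\end{align*}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, the artificial bounds are eventually inactive at the targets. Then $\s_k=(k-1)^\alpha(\b-A\x_k)$ and $\r_{k+1}=k^\alpha(A^T\y_k-\c)_+$, which gives the left column.

Let $\tilde\c=\c-A^T\y^*\ge\bz$. Since $\y_k\to\y^*$, we have $\tilde\c^T\r_k=0$ for large $k$, so $\tilde\c^T\x_k=\bigO(1/k)$. Now use $\c^T\x_k-p^*=\tilde\c^T\x_k-(\b-A\x_k)^T\y^*$. Finally, $\b^T\y_k-p^*=(A^T\y_k-\c)^T\x^*$, and $A^T\y_k-\c$ is eventually positive on the support of $\x^*$.
\end{proof}

Thus, when $\alpha=1/2$ and $\z^*\ne\bz$, the residual bound of \cite{HV} and the rate in Theorem~\ref{thm:main} are both sharp on every instance covered by Theorem~\ref{thm:exact}. Increasing $\alpha$ improves the exponent of the residuals to any number below $2/3$, at the same cost per iteration.

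Convergence of $\y_k$ also justifies the proposal in \cite{HV} to postpone reading columns. Let $\eta<\infty$, and suppose that column $A_j$ has reduced cost $\gamma=c_j-A_j^T\y_k>0$. We have $\|\y_{k'}-\y_k\|_\infty\le2\eta(k'-k)/k$ for $k'\ge k$. The column can therefore be omitted from the projection as long as $2\eta\|A_j\|_1(k'-k)<\gamma k$. If $\tilde c_j>0$, then $\gamma$ eventually exceeds $\tilde c_j/2$, and the times at which the column is read grow geometrically. Each such column is read only $\bigO(\log k)$ times in $k$ iterations.

\subsection{Infeasible programs}
With finite bounds, a saddle point exists whether or not \eqref{eq:lp} is feasible. To obtain certificates we set $\xi=\eta=\infty$. The targets become
\[
\r_{k+1}=k^\alpha(A^T\y_k-\c)_+,\qquad\s_{k+1}=k^\alpha(\b-A\x_{k+1}).
\]
Let $\bd=(\bd_x,\bd_y)$ be the least-norm point of the polyhedron
\[
\mathcal R=\{(A^T\y-\c+\bm t,\ \b-A\x):\x\ge\bz,\ \bm t\ge\bz,\ \y\in\R^m\}.
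\]
It plays the role that the infimal displacement vector plays for PDHG \cite{ADLL}. Choose $\z'=(\x',\y')\in\Z$ with $\bd_x=(A^T\y'-\c)_+$ and $\bd_y=\b-A\x'$. The optimality conditions for $\bd$ give
\begin{gather*}
\bd_x\ge\bz,\qquad A\bd_x=\bz,\qquad\c^T\bd_x=-\|\bd_x\|^2,\\
A^T\bd_y\le\bz,\qquad\bd_y^TA\x'=0,\qquad\b^T\bd_y=\|\bd_y\|^2.
\end{gather*}
The primal is infeasible exactly when $\bd_y\ne\bz$, and the dual exactly when $\bd_x\ne\bz$. In each case the nonzero vector is a Farkas certificate.

\begin{theorem}\label{thm:infeas}
Let $1/2\le\alpha<2/3$ and $\xi=\eta=\infty$. For all $A,\b,\c$, there is a vector $\tilde\z$, independent of the starting point, such that
\[
(\r_{k+1},\s_{k+1})=k^\alpha\bd+\tilde\z+\bigO(k^{\alpha-1}).
\]
If $\bd=\bz$, then $\tilde\z$ is the least-norm optimal pair of \eqref{eq:lp}.
\end{theorem}
\begin{proof}
We first show that $k^{-\alpha}\w_k\to\bd$. Apply Lemma~\ref{lem:sum} with $\hat\z=\bz$, $\theta=\beta$, $\sigma=-\alpha$ and $k_0=2$. Here $E_k=\frac12\|\w_k\|^2$, $D_k=\beta E_k$ and $\tau=1+\alpha$. Since $k^\beta H_k=I+\bigO(1/k)$,
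\begin{equation}\label{eq:inf}
N^\beta E_N\le\sum_{k=2}^{N-1}\big(G(\bz)^T\bar\w_k-\beta k^{-\alpha}\bar E_k\big)+o(\mu_N^2N^{1+\alpha}).
\end{equation}
We have $G(\z')-\bd\in\Z^\circ$, so $G(\bz)^T\bar\w_k\le\bd^T\bar\w_k+(\z')^TJ\bar\w_k$. By \eqref{eq:psi}, the last terms sum to $N(\z')^TJ\z_N+\bigO(\mu_NN^\alpha)$. This is at most $C\mu_NN$, because
\[
(\z')^TG(\z_N)\le(\z')^T\proj_\Z(G(\z_N))=(\z')^T(NH_{N-1})^{-1}\w_N\le C\mu_N.
\]
Next, $\bd^T\bar\w_k\le\frac12k^\alpha\|\bd\|^2+k^{-\alpha}\bar E_k$. With $\nu_k=k^{-2\alpha}E_k$, inequality \eqref{eq:inf} becomes
\[
\nu_N\le N^{-1-\alpha}\sum_{k=2}^Nk^\alpha\big(\tfrac12\|\bd\|^2+\alpha\nu_k\big)+o(\mu_N^2).
\]
The right side is at most $C+(\frac{\alpha}{1+\alpha}+o(1))\mu_N^2$, so $\mu_N$ is bounded. Taking upper limits then gives $\limsup\nu_k\le\frac12\|\bd\|^2$.

The vectors $(kH_{k-1})^{-1}\w_k=((A^T\y_k-\c)_+,\b-A\x_k)$ lie in $\mathcal R$. Every $\bm v\in\mathcal R$ satisfies $\|\bm v-\bd\|^2\le\|\bm v\|^2-\|\bd\|^2$. Hence $k^{-\alpha}\w_k\to\bd$, and averaging gives $k^{-\alpha}\y_k\to\bd_y/(1+\alpha)$.

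Now let $I_+$ be the support of $\bd_x$ and $I_0$ the support of $A^T\bd_y$. For large $k$, the vector $A^T\y_k-\c$ is positive on $I_+$ and negative on $I_0$. From then on we may replace $\X$ by
\[
\X'=\{\x:x_j=0\mbox{ for }j\in I_0,\ \ x_j\ge0\mbox{ for }j\notin I_+\}.
\]
Projection onto $\X'$ commutes with translation along $\bd_x$ and ignores translation along $A^T\bd_y$. Also $A\bd_x=\bz$. It follows that a tail of
\[
\z_k-\Big(\frac1k\sum_{j<k}j^\alpha\Big)\bd
\]
is a run on $\X'\times\R^m$ with data $(A,\b-\bd_y,\c+\bd_x)$ and targets $(\r_{k+1},\s_{k+1})-k^\alpha\bd$. The corresponding LP and its dual have the feasible points $\x'$ and $\y'$, so a saddle point exists. Theorem~\ref{thm:main} completes the proof.
\end{proof}

This also gives a test for finite $\xi$ and $\eta$. If the targets touch the artificial bounds only finitely often, then a tail of the run is a run without bounds whose targets are bounded. The proof above applies to such a tail. Hence $\bd=\bz$, and the limit is the least-norm optimal pair. If the targets touch the bounds infinitely often, then that pair either does not exist or does not lie strictly inside them.

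\section{Two changes that destroy convergence}\label{sec:neg}
In both examples we use the fact that a limit of the targets must be a saddle point. Indeed, the iterates have the same limit, and one can divide the optimality conditions of the projections by $k^\alpha$ and let $k\to\infty$.

\subsection{Simultaneous updates}
As noted in \cite{HV}, the use of $\x_{k+1}$ in the dual step is what distinguishes the unperturbed algorithm from Hammond's generalized fictitious play \cite{Hammond}. Theorem~\ref{thm:main} depends on this choice.

\begin{theorem}\label{thm:simul}
Replace $\x_{k+1}$ by $\x_k$ in the formula for $\s_{k+1}$, and take $\alpha=1/2$, $\xi=2$, $\eta=1$. On the LP $\min\{0:x=1,\ x\ge0\}$, the targets converge for at most one starting point.
\end{theorem}
\begin{proof}
Take two runs with convergent targets. Let $(X_k,Y_k)$ be $k$ times the difference of their iterates, and let $(a_k,b_k)$ be the difference of their targets $(r_{k+1},s_{k+1})$. The only saddle point is $(1,0)$, which is interior. For large $k$ we thus have $(a_k,b_k)=(Y_k,-X_k)/\sqrt k$, and
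\[
X_{k+1}^2+Y_{k+1}^2=(1+1/k)(X_k^2+Y_k^2).
\]
So $a_k^2+b_k^2$ is eventually constant. It must be zero, and the two runs eventually coincide.

It remains to show that a step is injective. If $X_{k+1}=Y_{k+1}=0$, then $(a_k,b_k)=-(X_k,Y_k)$. Monotonicity of the projections gives $a_kY_k\ge0\ge b_kX_k$, so $X_kY_k=0$. Now $X_k=0$ forces $b_k=0$, and $Y_k=0$ forces $a_k=0$. In both cases $X_k=Y_k=0$.
\end{proof}

\subsection{A perturbation that decays too quickly}
For every $\alpha<1$, the step-size in \eqref{eq:d} tends to zero and the damping is not summable. One might therefore expect convergence for all $\alpha<1$. This fails for the degenerate LP
\begin{equation}\label{eq:bad}
\min\{0:x_1-2x_2=0,\ \x\ge\bz\}.
\end{equation}
Put $Y_k=ky_k$, $V_k=-kA\x_k$ and $R_k=\|(Y_k,V_k)\|$. While the artificial bounds are inactive,
\begin{equation}\label{eq:osc}
V_{k+1}=V_k-k^{-\beta}\phi(Y_k),\qquad Y_{k+1}=Y_k+\frac{k^\alpha}{k+1}V_{k+1},
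\end{equation}
where now $\phi(Y)=Y$ for $Y\ge0$ and $\phi(Y)=4Y$ for $Y<0$. The period of this oscillator grows slowly. When it passes through suitable integers, the errors at the kink of $\phi$ reinforce one another.

\begin{lemma}\label{lem:res}
Let $0<\beta<1/6$. No nonzero sequence that satisfies \eqref{eq:osc} for all large $k$ has $|\log R_k|=\bigO(\log k)$.
\end{lemma}
\begin{proof}
\emph{Constant coefficients.} First replace both coefficients in \eqref{eq:osc} by a small constant $h$. We obtain $Y_{k+1}-2Y_k+Y_{k-1}=-h^2\phi(Y_k)$, a recurrence from the family studied in \cite{LR}. Define $\omega_1,\omega_2$ by $2\sin(\omega_i/2)=ih$. On each arc of constant sign, and at the two adjacent indices,
\[
Y_k=\pm Q\,\frac h\omega\sin(\omega(k-t)),\qquad Q>0.
\]
Here $\omega=\omega_1$ on positive arcs and $\omega=\omega_2$ on negative arcs.

At a sign change, let $\vartheta\in(0,1]$ be the time from the zero of the old sinusoid to the next integer. Let $Q',\omega',\vartheta'$ describe the new sinusoid. The two agree at the integers on either side of the sign change, so
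\[
\frac{Q\sin\omega\vartheta}{\omega}=\frac{Q'\sin\omega'\vartheta'}{\omega'},\qquad
\frac{Q\sin\omega(1-\vartheta)}{\omega}=\frac{Q'\sin\omega'(1-\vartheta')}{\omega'}.
\]
Put $\gamma=(\omega'^2-\omega^2)/6=\pm h^2/2+\bigO(h^4)$ and $\Pi(\vartheta)=\vartheta(1-\vartheta)(1-2\vartheta)$. Expanding the sines gives
\[
\vartheta'=\vartheta-\gamma\Pi(\vartheta)+\bigO(h^4),\qquad\log\frac{Q'}Q=\frac\gamma2(1+\Pi'(\vartheta))+\bigO(h^4).
\]
Extend $\Pi$ with period one. The extension has a Lipschitz derivative. Between sign changes, $Q$ is constant and $\vartheta$ decreases by $\pi/\omega$ modulo one.

There are arbitrarily small $h$ for which $\pi/\omega_1+\pi/\omega_2$ is an integer congruent to $1$ modulo $3$. For these $h$, we have $\pi/\omega_2\equiv1/3+\bigO(h)$ modulo one. A full turn, from the end of one positive arc to the end of the next, then acts by
\begin{equation}\label{eq:turn}
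\vartheta\mapsto\vartheta-\tfrac12h^2\Phi(\vartheta)+o(h^2),\qquad\log Q\mapsto\log Q+\tfrac14h^2\Phi'(\vartheta)+o(h^2),
\end{equation}
uniformly in $\vartheta$, where
\[
\Phi(\vartheta)=\Pi(\vartheta)-\Pi(\vartheta-\tfrac13)=\begin{cases}\frac5{27}-4(\vartheta-\frac16)^2,&0\le\vartheta\le\frac13,\\[2pt]2(\vartheta-\frac23)^2-\frac4{27},&\frac13\le\vartheta\le1.\end{cases}
\]
This function has exactly two zeros on the circle, and both are simple.

\emph{Varying coefficients.} Write $1/\beta=6+2\eps$ with $\eps>0$, and consider the window
\[
h^{-1/\beta}\le k\le h^{-1/\beta}(1+h^{3+\eps}).
\]
It contains about $h^{-3-\eps}$ steps. In it, both coefficients of \eqref{eq:osc} equal $h+\bigO(h^{4+\eps})$. Each step and its inverse have Lipschitz constant $1+\bigO(h)$ in $(Y,V)$. So over one turn, which takes $\bigO(1/h)$ steps, the true orbit differs from the constant-coefficient orbit by a relative error $\bigO(h^{3+\eps})$.

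At the top of each positive arc of the true orbit, define $(Q,\vartheta)$ from the constant-coefficient arc through the current state. The amplitude and angle of that sinusoid are polar coordinates for $(Y,V)$, after a linear change that is uniformly bounded along with its inverse. Hence $Q$ is comparable to $R_k$. The error above changes $\log Q$ by $\bigO(h^{3+\eps})$ and $\vartheta$ by $\bigO(h^{2+\eps})$. Thus \eqref{eq:turn} holds for the true orbit throughout the $M=\Theta(h^{-2-\eps})$ turns in the window.

\emph{Growth or decay.} Fix small disjoint intervals $U_+,U_-$ around the zeros of $\Phi$, with $\pm\Phi'\ge c_0>0$ on $U_\pm$. For small $h$, the phase cannot leave $U_+$. Outside both intervals it moves away from $U_-$ and toward $U_+$, by at least a constant times $h^2$ per turn. It therefore spends $\bigO(h^{-2})$ turns outside them, and at least $M/3$ consecutive turns in one of them. During those turns, $\log Q$ changes in absolute value by at least a constant times $h^{-\eps}$. Since $\log k=\bigO(\log(1/h))$ in the window, the lemma follows.
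\end{proof}

\begin{theorem}\label{thm:res}
Let $5/6<\alpha<1$ and $\xi,\eta\in(0,\infty]$. On the LP \eqref{eq:bad}, the targets of Algorithm~\ref{alg} fail to converge for almost every starting point.
\end{theorem}
\begin{proof}
With or without bounds, a step adds a function of $Y$ to $V$ and then a function of $V$ to $Y$. It therefore preserves area. The set of $(Y_1,V_1)$ for which $R_k\le1/k$ has area at most $\pi/k^2$. By the Borel--Cantelli lemma, almost every starting point has $R_k>1/k$ for all large $k$.

Suppose that the targets converge from such a point. The saddle points satisfy $x_1=2x_2$ and $y=0$, while each $\r_k$ has at most one nonzero entry. The limit is therefore zero. Then the bounds are eventually inactive, \eqref{eq:osc} holds, and $R_k=\bigO(k^\beta)$. Thus $|\log R_k|=\bigO(\log k)$, contradicting Lemma~\ref{lem:res}.
\end{proof}

\section{Conclusion}
The targets of FWLP-P converge at the same rate as its iterates, and both select the least-norm saddle point. The decaying perturbation supplies a weak damping. The alternating order, together with Lemma~\ref{lem:trap}, keeps the discretization error below that damping even when the active set never settles. The same estimates show that the artificial bounds can be removed, after which the targets also certify infeasibility.

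We have not determined what happens for $2/3\le\alpha\le5/6$. Our proof gives no explicit bound on the number of iterations before the reduction to a cone takes effect. Lemma~\ref{lem:trap} uses the polyhedral structure, and it would be interesting to know whether the targets also converge for semidefinite programs.

\end{document}
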